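# Clustering Data Streams by Pairing and Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha, Mishra, Motwani, and O'Callaghan showed that, for small $k$, the metric $k$–Median problem has a constant-factor approximation in one pass, $O(nk\log n)$ time, and $n^\epsilon$ memory. We give a short proof of their theorem. The algorithm pairs up nearby points, keeps a random point of each short pair, and doubles its weight. One counting argument and Hoeffding's inequality show that this nearly preserves the cost of every solution. In the same range of $k$, the proof gives an absolute constant factor, $O(nk)$ time, and $O(k\log^4 n)$ memory.

## 1 Introduction

A one-pass algorithm reads a stream $X=(x_1,\dots,x_n)$ from left to right, and can revisit only the points it has stored. Here the points lie in a metric space with distance $d$. Their order is arbitrary but fixed in advance, and we treat points at different positions as distinct even when they coincide. A point or a number takes one unit of memory, and a distance evaluation takes one unit of time. The length $n\ge2$ is known; an upper bound would do.

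In the $k$–Median problem, a *solution* is a list $C$ of $k$ stream points, called *centers*, with repetitions allowed. Let $d(x,C)$ be the distance from $x$ to its nearest center. For a collection $A$ of points with weights $w$, put
$$\mathrm{cost}(A,C)=\sum_{x\in A}w(x)\,d(x,C),$$
where weights are $1$ unless specified. The goal is to minimize $\mathrm{cost}(X,C)$.

The main theorem of Guha, Mishra, Motwani, and O'Callaghan [13, Theorem 4.2] gives, with high probability, a constant-factor approximation in one pass, $O(nk\log n)$ time, and $n^\epsilon$ memory. Their standing assumption on $k$ is $k^2\ll n^\epsilon$. This is the theorem we prove.

**Related Work on Data Streams** Chains of buffers, each passing half of its points to the next, go back to Munro and Paterson [22]. They underlie quantile sketches such as [16], and Cormode et al. [8] obtain relative error for quantiles by exempting part of each buffer from halving. Karnin and Liberty [17] use such chains to approximate general sums with additive error.

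Keeping a random endpoint of each edge of a matching is a classical device in discrepancy theory [20]. A nearest-neighbor variant is used in survey sampling [11]. The closest precedent for our analysis is due to Phillips [23], who halves a Euclidean point set along a minimum-cost matching. He bounds the additive error of kernel density estimates through a sum of squared differences over the matched pairs. We borrow both the chain and the random halving from this literature.

**Related Work on Clustering** The proofs of the theorem that we know follow three routes.

- *Divide and conquer* [12, 13]. One analyzes a fast bicriteria approximation (one allowed more than $k$ centers) for weighted points, and then bounds the loss from repeatedly reclustering its centers. Adaptive sampling, developed for $k$–Means in [1, 2], shortens the first part.
- *Online facility location* [5, 6, 18]. One analyzes both the cost and the number of centers of Meyerson's algorithm [21], and then runs it in phases with a growing estimate of the optimum. Lang [18] gives a compact version that merges nearest neighbors between phases.
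- *Coresets* [7, 9, 15]. One computes an approximate solution, uses it to select a weighted subset preserving all costs, and repeatedly merges and reduces these subsets.

Each route analyzes a clustering algorithm in order to build a small summary. Each then applies an offline approximation algorithm to that summary.

**Our Results** We show that no clustering algorithm is needed to build the summary. The proof has no bicriteria approximation, no estimate of the optimum, and no reclustering theorem. Its basic step handles only unweighted points, and it succeeds with high probability without repetition.

The ingredient that we have not found in earlier work is a variance bound. In a buffer of $m$ points, a greedy rule finds many pairs whose length is an $O(1/m)$ fraction of the cost of *every* solution. Halving along such pairs therefore has relative variance $O(1/m)$, however long the stream is. Section 2 proves this, and Section 3 iterates it. These two sections are the whole streaming argument.

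Section 4 applies standard local search to the summary and concludes with the main result, Theorem 4.2. We include the known analysis of local search, so that the only outside facts used are Hoeffding's inequality and linear-time selection [4]. Our aim is simplicity: smaller memory, $O(k\log n)$, is known [5, 18]. Like the theorem it reproves, our result is randomized. We do not revisit the deterministic algorithms or the lower bound in [13].

## 2 Halving in Small Space

We first reduce a stream to one of at most half the length, setting aside a bounded number of points. Throughout, the buffer size $m$ is a multiple of $8k$.

### 2.1 A Greedy Pairing Strategy

The *length* of a pair $\{a,b\}$ is $d(a,b)$. The following algorithm takes a list $B$ of $m$ points and breaks all ties by position in the list.

**Algorithm Pair($B$)**

1. Cut $B$ into blocks of $8k$ points.
2. In each block, repeatedly take the first unpaired point and pair it with the nearest other unpaired point of the block.
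3. Of the $m/2$ pairs formed, return the $m/4$ shortest.

The algorithm is deterministic. With linear-time selection in Step 3, it takes $O(mk)$ time and $O(m)$ memory.

**Theorem 2.1** *For every list $C$ of $k$ centers, each pair returned by Pair($B$) has length at most $16\,\mathrm{cost}(B,C)/m$.*

**Proof:** Let $\theta=8\,\mathrm{cost}(B,C)/m$, and call $x$ *far* if $d(x,C)>\theta$. At most $m/8$ points of $B$ are far. Color each remaining point by a nearest center, so that points of the same color are within $2\theta$ of each other.

Suppose Step 2 takes a point $a$ and pairs it at distance more than $2\theta$. Then $a$ is either far or the last unpaired point of its color in its block. The second case occurs at most $k$ times in each of the $m/(8k)$ blocks. Hence at most $m/8+m/8$ of the $m/2$ pairs are longer than $2\theta$, and the $m/4$ shortest are not among them. $\Box$

### 2.2 Random Halving

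We now call Pair whenever a buffer fills.

**Algorithm Halve($Z$)**

1. Read the points of the stream $Z$ one at a time into a buffer $B$.
2. Whenever $|B|=m$, run Pair($B$). For each returned pair, delete both points from $B$ and output one of them, chosen by an independent fair coin.

Let $Y$ be the output stream and $K$ the final contents of the buffer. Then $|K|+2|Y|=|Z|$. The next theorem says that the same identity nearly holds for costs.

We use Hoeffding's inequality [19] in the following form. If the $\sigma_j$ are independent uniform signs and the $\Delta_j$ are fixed reals with $\sum_j\Delta_j^2\le V$, then for $t,V>0$,
$$\Pr\Big[\,\Big|\sum_j\sigma_j\Delta_j\Big|>t\Big]\le 2e^{-t^2/(2V)}.$$

**Theorem 2.2** *Fix a stream $Z$, a list $C$ of $k$ centers anywhere in the metric space, and $\eta>0$. With probability at least $1-2e^{-\eta^2m/32}$,*
$$\big|\,\mathrm{cost}(K,C)+2\,\mathrm{cost}(Y,C)-\mathrm{cost}(Z,C)\,\big|\le\eta\,\mathrm{cost}(Z,C).\tag{1}$$

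**Proof:** Let $R=\mathrm{cost}(Z,C)$. If $R=0$, all terms vanish, so assume $R>0$. Let $\{a_j,b_j\}$ be the pairs deleted during the entire run. They are disjoint. They also do not depend on the coins, since both points of a pair leave the buffer whichever is output.

Put $\Delta_j=d(a_j,C)-d(b_j,C)$. The left side of (1) equals $|\sum_j\sigma_j\Delta_j|$, where $\sigma_j=1$ if $a_j$ is output and $\sigma_j=-1$ otherwise.

The buffer is always a subset of $Z$, so the triangle inequality and Theorem 2.1 give $|\Delta_j|\le d(a_j,b_j)\le16R/m$. Also $|\Delta_j|\le d(a_j,C)+d(b_j,C)$. Multiplying these two bounds and summing over the disjoint pairs,
$$\sum_j\Delta_j^2\;\le\;\frac{16R}{m}\sum_j\big(d(a_j,C)+d(b_j,C)\big)\;\le\;\frac{16R^2}{m}.$$
Apply Hoeffding's inequality with $t=\eta R$ and $V=16R^2/m$. $\Box$

## 3 The Data Stream Algorithm

To summarize the whole stream, we halve it until nothing is left. Given an accuracy $\gamma\in(0,1)$ and a failure probability $\delta\in(0,1)$, set $L=\lfloor\log_2n\rfloor+1$ and $\eta=\gamma/(2L)$. Let $m$ be the least multiple of $8k$ with
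$$m\ge32\,\eta^{-2}\ln(2Ln^k/\delta).$$

**Algorithm Summarize($X$)**

1. Run $L$ copies of Halve with independent coins, numbered $0,\dots,L-1$. Copy $i$ reads a stream $X_i$ and outputs $X_{i+1}$, where $X_0=X$. Each output point is passed on as soon as it is produced.
2. Let $K_i$ be the final buffer of copy $i$. Return $S=K_0\cup\dots\cup K_{L-1}$, giving weight $2^i$ to the points of $K_i$.

**Theorem 3.1** *Summarize makes one pass, takes $O(nk)$ time, and uses memory*
$$O(mL)=O\big(\gamma^{-2}\log^3n\,(k\log n+\log(1/\delta))\big).$$
*Its output $S$ has total weight $n$. With probability at least $1-\delta$, every solution $C$ satisfies*
$$(1-\gamma)\,\mathrm{cost}(X,C)\le\mathrm{cost}(S,C)\le(1+\gamma)\,\mathrm{cost}(X,C).$$

**Proof:** Since $|K_i|+2|X_{i+1}|=|X_i|$, we have $|X_i|\le n/2^i$. Thus $X_L$ is empty and $S$ has total weight $n$. Each copy uses $O(m)$ memory. Each call to Pair takes $O(mk)$ time and leads to $m/2$ deletions, so copy $i$ takes $O(k|X_i|)$ time. These times sum to $O(nk)$.

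The stream $X_i$ is determined by the coins of the earlier copies. Conditioned on those coins, Theorem 2.2 shows that (1) fails for copy $i$ and a given solution with probability at most $\delta/(Ln^k)$. There are $L$ copies and $n^k$ solutions. So with probability at least $1-\delta$, inequality (1) holds for all of them.

Assume this event, fix $C$, and put
$$T_i=2^i\,\mathrm{cost}(X_i,C)+\sum_{j<i}2^j\,\mathrm{cost}(K_j,C).$$
Then $T_0=\mathrm{cost}(X,C)$ and $T_L=\mathrm{cost}(S,C)$. By (1),
$$|T_{i+1}-T_i|\le\eta\,2^i\,\mathrm{cost}(X_i,C)\le\eta\,T_i.$$
Hence $(1-\eta)^LT_0\le T_L\le(1+\eta)^LT_0$. Finally, $(1-\eta)^L\ge1-\gamma/2$ and $(1+\eta)^L\le e^{\gamma/2}\le1+\gamma$. $\Box$

## 4 $O(nk)$ Time Clustering in One Pass

As in the earlier proofs, it remains to run an offline approximation algorithm on the summary.

### 4.1 Previous results on offline clustering

Nothing in this subsection is new. We use the local search of Arya et al. [3] with the analysis of Gupta and Tangwongsan [14]. The starting solution is that of Gonzalez [10], and swaps are evaluated as in Whitaker [24].

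**Algorithm Local-Search($S$)**

1. Start $C$ with any point of $S$. Until $C$ has $k$ centers, add a point of $S$ farthest from $C$.
2. Repeat $\lceil k\ln n\rceil$ times: among all ways to replace one center by a point of $S$, apply one that minimizes $\mathrm{cost}(S,C)$.

**Theorem 4.1** *Let $S$ have at most $N$ points, where $N\ge k$, with positive integer weights summing to $n$. Local-Search takes $O(kN^2\log n)$ time and $O(N)$ memory. Its output $C$ satisfies $\mathrm{cost}(S,C)\le12\,\mathrm{cost}(S,D)$ for every list $D$ of $k$ points of the metric space.*

**Proof:** Write $f(\cdot)=\mathrm{cost}(S,\cdot)$, and treat the entries of a list as distinct objects. Move each center of $D$ to a nearest point of $S$, obtaining a list $Q$. The center nearest to $x\in S$ moves by at most $d(x,D)$, so $f(Q)\le2f(D)$. It suffices to show $f(C)\le6f(Q)$ at the end.

*The start.* After Step 1, let $\rho=\max_{x\in S}d(x,C)$. If $\rho>0$, the centers and a farthest point form $k+1$ points at mutual distance at least $\rho$. Two of them share a nearest center in $Q$, so $f(Q)\ge\rho$. In all cases, $f(C)\le n\rho\le nf(Q)$.

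*One round.* Map each $q\in Q$ to a nearest center $\pi(q)\in C$. If no other center of $Q$ maps to $\pi(q)$, call $\pi(q)$ the *partner* of $q$. If $t$ centers of $Q$ remain, they have at most $t/2$ images, so at least $t/2$ centers of $C$ lie outside the image of $\pi$. Use these as partners for the remaining $t$, each at most twice. The partner of $q$ is then never $\pi(q')$ for $q'\ne q$.

Let $c_x\in C$ and $q_x\in Q$ be nearest centers to $x$. Consider replacing the partner $c$ of $q$ by $q$. Send the points with $q_x=q$ to $q$. Send any other point with $c_x=c$ to $\pi(q_x)$, which is still present and satisfies
$$d(x,\pi(q_x))\le d(x,q_x)+d(q_x,c_x)\le2d(x,Q)+d(x,C).$$
The change in cost is therefore at most
$$\sum_{x:\,q_x=q}w(x)\big(d(x,Q)-d(x,C)\big)+2\sum_{x:\,c_x=c}w(x)\,d(x,Q).$$
Summed over the $k$ choices of $q$, this is at most $5f(Q)-f(C)$. So the best replacement $C'$ satisfies
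$$f(C')-5f(Q)\le(1-1/k)\big(f(C)-5f(Q)\big).$$
After $\lceil k\ln n\rceil$ rounds, $f(C)-5f(Q)\le\frac1n\cdot nf(Q)$, as required.

*Resources.* Step 1 takes $O(Nk)$ time. In each round, first record the two nearest centers of every point, in $O(Nk)$ time. For a candidate $p\in S$, the two nearest centers after adding $p$ are then available in constant time per point. Deleting a center sends the points it serves to their second choices, so one scan of $S$ evaluates all $k$ deletions. A round thus takes $O(N^2)$ time and $O(N)$ memory. $\Box$

### 4.2 The Full Algorithm

Fix any constant $r\ge1$. The algorithm has two steps.

- Compute $S=$ Summarize($X$) with $\gamma=1/25$ and $\delta=n^{-r}$.
- Return $C=$ Local-Search($S$).

**Theorem 4.2** *The algorithm makes one pass and, with probability at least $1-n^{-r}$, returns a $13$-approximation for the $k$–Median problem. It uses $O(k\log^4n)$ memory and $O(nk+k^3\log^9n)$ time. In particular, for every fixed $\epsilon\in(0,1)$ and all $k$ with $k^2\le n^\epsilon$, it uses $O(n^\epsilon)$ memory and $O(nk)$ time.*

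**Proof:** Let $C^*$ be an optimal solution for $X$. Both $C$ and $C^*$ consist of stream points. On the event of Theorem 3.1, Theorem 4.1 therefore gives
$$\tfrac{24}{25}\,\mathrm{cost}(X,C)\le\mathrm{cost}(S,C)\le12\,\mathrm{cost}(S,C^*)\le12\cdot\tfrac{26}{25}\,\mathrm{cost}(X,C^*).$$
This is the factor $13$. The time and memory bounds follow from the same two theorems with $N=mL=O(k\log^4n)$. If $k^2\le n^\epsilon$, then $k\log^4n=O(n^\epsilon)$ and $k^3\log^9n\le k\,n^\epsilon\log^9n=O(nk)$. $\Box$

The proof of Theorem 3.1 applies, with the same parameters, to every prefix of the stream. After replacing $\delta$ by $\delta/n$, the summaries of all prefixes are accurate simultaneously. A $13$-approximation for the points read so far can then be obtained at any moment by running Local-Search on the current buffers.

## References

[1] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In *Proceedings of APPROX*, 2009.

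[2] N. Ailon, R. Jaiswal, and C. Monteleoni. Streaming $k$-means approximation. In *Proceedings of NIPS*, 2009.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, vol. 33, 2004.

[4] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, vol. 7, 1973.

[5] V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming $k$-means on well-clusterable data. In *Proceedings of SODA*, 2011.

[6] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *Proceedings of STOC*, 2003.

[7] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, vol. 39, 2009.

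[8] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. In *Proceedings of PODS*, 2021.

[9] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proceedings of STOC*, 2011.

[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, vol. 38, 1985.

[11] A. Grafström, N. L. P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, vol. 68, 2012.

[12] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams: theory and practice. *IEEE Transactions on Knowledge and Data Engineering*, vol. 15, 2003.

[13] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. In *Proceedings of FOCS*, 2000. Theorem numbers refer to the version of August 29, 2000.

[14] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

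[15] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *Proceedings of STOC*, 2004.

[16] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *Proceedings of FOCS*, 2016.

[17] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *Proceedings of COLT*, 2019. arXiv:1906.04845.

[18] H. Lang. Online facility location on semi-random streams. arXiv:1711.09384, 2017.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, vol. 58, 1963.

[20] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, vol. 13, 1993.

[21] A. Meyerson. Online facility location. In *Proceedings of FOCS*, 2001.

[22] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, vol. 12, 1980.

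[23] J. M. Phillips. $\varepsilon$-samples for kernels. In *Proceedings of SODA*, 2013. arXiv:1112.4105.

[24] R. A. Whitaker. A fast algorithm for the greedy interchange for large-scale clustering and median location problems. *INFOR*, vol. 21, 1983.
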